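# All but two summands: total variation asymptotics for the median-centered spatial sign covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spatial sign covariance matrix centered at the sample spatial median. For symmetric densities with finite Fisher information, and for elliptical distributions under an inverse moment condition, any $n-2$ of its $n$ summands approach, in total variation, an independent sample centered at the true location. For $n-1$ summands this is false. For elliptical distributions of growing dimension $p$, with bounded condition number and suitably controlled inverse radii, the approximation has a sharp threshold at $p=2n/\log_2 n$. In the same setting, a small random perturbation of the median extends it to all $n$ summands whenever $p=o(n)$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\mathbb R^p$, $p\ge2$, whose distribution $F$ is symmetric about a point $\mu$. With $s(x)=x/|x|$ and $s(0)=0$, put
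$$
s_i(t)=s(X_i-t),\qquad \Gamma_i(t)=s_i(t)s_i(t)^T,\qquad S_n(t)=\frac1n\sum_{i=1}^n\Gamma_i(t).
$$
The matrix $S_n(t)$ is the *spatial sign covariance matrix* (SSCM) of Visuri, Koivunen and Oja (2000). The summand $\Gamma_i(t)$ records the line through $t$ and $X_i$, and we call it an *axis*.

Many robust procedures use the data only through the axes. Besides the SSCM, these include the shape matrix of Tyler (1987), its finite-step versions, and the sign test of sphericity. Their theory is simplest at $t=\mu$, where the axes are independent and, under ellipticity, have a law free of the radial distribution. In practice $\mu$ is usually replaced by the *spatial median* $\mu_n$, the minimizer of $\sum_i|X_i-t|$.

This replacement has been justified one statistic at a time. Dürre, Vogel and Tyler (2014) proved that the SSCM keeps its normal limit under symmetry if $E|X-\mu|^{-3/2}<\infty$ and the location estimator is suitably root-$n$ consistent. Tyler (1987) treated his shape matrix, and Boente, Rodriguez and Sued (2019) the SSCM of functional data. In high dimension, Zou, Peng, Feng and Wang (2014) analyzed a sphericity statistic, and Li, Wang, Yao and Zhou (2022) linear spectral statistics. Both found a bias due to centering when $p$ is comparable to $n$. Other limit theorems, such as those of Cai, Fan and Jiang (2013) for extreme angles, concern independent directions and thus a known center.

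Here we compare the joint law of the estimated axes with that of the true axes in total variation, which treats all statistics at once. Under the conditions of Section 2, the distance tends to zero once two axes are left out, and leaving out one is not enough. We also determine how fast the dimension may grow and, for $p\ge4$, how strong a singularity $F$ may have at its center.

The reason for these results is combinatorial. Unless $\mu_n$ is a data point, the signs $s_i(\mu_n)$ add up to zero. The axes do not show the orientations, so they reveal only that one of $2^n$ orientations has a small sum. Independent axes also admit such an orientation, as long as the dimension is not too large.

This connects the problem to random vector balancing. The scale $\sqrt n\,2^{-n/p}$ and its derivation by second moments are due to Karmarkar, Karp, Lueker and Odlyzko (1986), Costello (2009), and Turner, Meka and Rigollet (2020). Abbe, Li and Sly (2022) compared planted and unplanted instances in the proportional regime. In our setting the balanced orientation is produced by a nonlinear estimator, which also changes the law of every axis, and most of the work goes into controlling this change.

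Several other ideas are borrowed. Cantarella, Chapman, Reiter and Shonkwiler (2018) conjectured that uniform directions, recentered at their spatial median, form a nearly uniform closed polygon. That is the closest statement about the joint law that we know of, although it concerns oriented signs. Randomization as a remedy for estimated parameters goes back to Durbin (1961). The particular perturbation we use appears in differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011). Our change of variables is a form of the density formula of Skovgaard (1990).

Section 2 states the main theorems. Section 3 applies them to statistics of all $n$ axes and examines singular densities. The proofs are in the appendix.

## 2. Asymptotic theory

Throughout, $n\ge3$, and the symmetric distribution $F$ either has a Lebesgue density or is *elliptical*. The latter means
$$
X=\mu+RV^{1/2}U,
$$
where $V$ is positive definite, $U$ is uniform on the unit sphere, and $R>0$ is independent of $U$.

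Let $\zeta$ be uniform on the unit ball and independent of the data. For $0\le\rho<n$ define
$$
\mu_{n,\rho}=\operatorname*{arg\,min}_{t\in\mathbb R^p}\Big\{\sum_{i=1}^n|X_i-t|+\rho\,\zeta^Tt\Big\}.
$$
Thus $\mu_{n,0}=\mu_n$, and $\sum_i s_i(\mu_{n,\rho})=\rho\zeta$ unless $\mu_{n,\rho}$ is a data point. The perturbation is small compared with the sampling error of this equation when $\rho=o(\sqrt n)$.

Write $\nu_t$ for the law of $\Gamma_1(\mu+t)$, and $d_{TV}$ and $d_H$ for the total variation and Hellinger distances. We study
$$
\Delta_n(k,\rho)=d_{TV}\Big(\mathcal L\big\{\Gamma_1(\mu_{n,\rho}),\dots,\Gamma_{n-k}(\mu_{n,\rho})\big\},\ \nu_0^{\otimes(n-k)}\Big).
$$
The location is always computed from all $n$ observations. By exchangeability, any other fixed set of $k$ indices could be left out.

The first result concerns a fixed distribution.

**Theorem 1.** *If*

(I) $E|X-\mu|^{-1}<\infty$, *and*

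(II) $d_H(\nu_t,\nu_0)=o(|t|)$ *as* $t\to0$,

*then*
$$
\Delta_n(2,0)\to0\qquad\text{and}\qquad\Delta_n(0,1)\to0 .
$$
*With or without (I) and (II), we have $\Delta_n(1,0)\ge1-1/n$.*

Three remarks may help to interpret the theorem.

(I) Every sequence of statistics computed from $n-2$ median-centered axes has asymptotically its known-location distribution. No smoothness, linearization or particular rate of convergence is required of the statistics. With $\mu_{n,1}$ as center, all $n$ axes may be used.

(II) The theorem would be false for oriented signs. The first $n-2$ of them have a sum of length at most 2, whereas independent signs have a sum of order $\sqrt n$.

(III) Without symmetry, the limiting covariance of the SSCM itself generally changes (Dürre et al., 2014, Theorem 3).

The next theorem gives conditions that are easy to check.

**Theorem 2.** *The assumptions of Theorem 1 hold in each of the following cases:*

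(I) *$F$ has a density $f$ with finite Fisher information, that is, $\sqrt f$ has a square integrable weak gradient;*

(II) *$F$ is elliptical and $E|X-\mu|^{-a}<\infty$ for some $a>1$ with $a\ge2(p-1)/(p+1)$.*

Case (II) requires no density. The moment of order $-3/2$ used by Dürre et al. (2014) suffices for $p\le7$. Section 3.2 shows that the exponent $2(p-1)/(p+1)$ cannot be lowered when $p\ge4$.

Now let the dimension grow, and allow $V$ and the law of $R$ to depend on $n$. Put
$$
\lambda_n(\rho)=\frac pn\log_2\frac{\sqrt n}{\rho}.
$$

**Theorem 3.** *Let $F$ be elliptical, $p=p_n\to\infty$, and $0<\rho=\rho_n=o(\sqrt n)$. Assume that*

(I) *the condition number of $V$ is bounded, and*

(II) *the variables $w_i=R_i^{-1}/E(R^{-1})$ satisfy $Ew_1^4=O(1)$ and $\max_{i\le n}w_i=O_P(\sqrt{n/p})$.*

*Then*
$$
\Delta_n(0,\rho)\to\begin{cases}0&\text{if }\limsup\lambda_n(\rho)<1,\\ 1&\text{if }\liminf\lambda_n(\rho)>1,\end{cases}
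$$
*and, for the exact spatial median,*
$$
\Delta_n(2,0)\to\begin{cases}0&\text{if }\limsup\,(p\log_2n)/n<2,\\ 1&\text{if }\liminf\,(p\log_2n)/n>2.\end{cases}
$$
*The two statements with limit 1 do not need (II).*

We add two remarks.

(I) The choice $\rho=\sqrt p$ gives $\lambda_n(\rho)\to0$ whenever $p=o(n)$. If $\liminf p/n>0$, every $\rho=o(\sqrt n)$ fails. The bias-corrected results of Zou et al. (2014) and Li et al. (2022) extend to that larger range for their particular statistics.

(II) The bound on $\max w_i$ follows from the fourth moment bound if $p\le\sqrt n$. For larger $p$, chi-square tail bounds give $\max w_i=O_P(1)$ at normal distributions and $O_P(\sqrt{\log n})$ at $t$ distributions with fixed degrees of freedom. Assumption (II) therefore holds for the former if $p\le n$, and for the latter if $p=O(n/\log n)$.

## 3. Applications and a counterexample

### 3.1. Statistics of all axes at the exact median

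The two omitted axes can often be restored by exchangeability alone. Write $\hat\Gamma_i=\Gamma_i(\mu_n)$.

**Corollary 4.** *Suppose that $\Delta_n(2,0)\to0$, in fixed or growing dimension. The data can be coupled with independent $\Gamma_1^*,\dots,\Gamma_n^*\sim\nu_0$, with average $S_n^*$, so that the following hold.*

(I) *$\|S_n(\mu_n)-S_n^*\|_{\rm op}\le2/n$ with probability tending to one.*

(II) *The ratio of the largest eigenvalues of $S_n(\mu_n)$ and $S_n^*$ is $1+O_P(1/n)$.*

(III) *For any symmetric kernels $K_n$, with probability tending to one,*
$$\max_{i<j}K_n(\hat\Gamma_i,\hat\Gamma_j)=\max_{i<j}K_n(\Gamma_i^*,\Gamma_j^*).$$

(IV) *If moreover $E\{K_n(\Gamma_1^*,\Gamma_2^*)\mid\Gamma_1^*\}=0$ and $EK_n(\Gamma_1^*,\Gamma_2^*)^2=1$, then*
$$
\frac1n\sum_{i<j}K_n(\hat\Gamma_i,\hat\Gamma_j)=\frac1n\sum_{i<j}K_n(\Gamma_i^*,\Gamma_j^*)+O_P(n^{-1/2}).
$$

Part (I) recovers the asymptotic normality of the SSCM. Part (III) covers the smallest angle between two axes. At spherical distributions, part (IV) covers the sign test of sphericity, whose kernel is proportional to $\operatorname{tr}(\Gamma_1\Gamma_2)-1/p$.

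### 3.2. Singular densities

Dürre et al. (2014, Section 3.2) simulated the spherical distributions $F_{\gamma,p}$ given by $P(|X|\le r)=r^{2\gamma}$, $0\le r\le1$. These have $E|X|^{-a}<\infty$ exactly when $a<2\gamma$.

**Proposition 5.** *Fix $p\ge4$ and let $F=F_{\gamma,p}$. If $\gamma>(p-1)/(p+1)$, then $\Delta_n(2,0)\to0$. If $1/2<\gamma<(p-1)/(p+1)$, then $\Delta_n(k,0)\to1$ for every fixed $k$.*

Below the critical value, some observations lie so close to $\mu$ that their axes, seen from $\mu_n$, form a detectable cluster. For $p\ge8$ this can happen even though $E|X|^{-3/2}$ is finite.

## Appendix A. Proofs

We take $\mu=0$ and write $m=n-k$. The law of $s_1(t)$ is denoted by $\sigma_t$, and $c,C$ are positive constants that may change from line to line. We often use
$$
|s(x-t)-s(x)|\le2|t|/|x|. \tag{1}
$$

Let $t_0\in\mathbb R^p$ have length $b$. For a unit vector $u$, put $x=t_0^Tu$ and $d=(1-b^2+x^2)^{1/2}$. The line $t_0+ru$ meets the unit sphere at $r=-x\pm d$, with area element $|r|^{p-1}du/d$. Relative to the uniform distribution, $s(U-t_0)$ and its axis therefore have the respective densities
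$$
\frac{(d-x)^{p-1}}d\quad(b<1),\qquad\qquad f_b=\frac{|d-x|^{p-1}+|d+x|^{p-1}}{2d}\quad(b\ge0), \tag{2}
$$
with $f_b=0$ where $d^2\le0$. Under our standing assumption, it follows that $F$ gives no mass to lines, each $\sigma_t$ is absolutely continuous on the sphere, and $d_{TV}(\sigma_t,\sigma_0)\to0$ as $t\to0$. If $F$ has a density, the last fact follows from continuity of translation in $L^1$.

The inner product of two independent uniform unit vectors has density proportional to $(1-x^2)^{(p-3)/2}$. Hence their sum has Lebesgue density
$$
c_p\,|y|^{-1}(1-|y|^2/4)^{(p-3)/2},\qquad |y|<2,\qquad c_p\le(C\sqrt p)^p. \tag{3}
$$
In particular, every sum of at least two independent absolutely continuous signs has a density.

Let $\kappa_\rho$ be the density of $\rho\zeta$, and put
$$H_j(t)=\sum_{i\le j}\frac{I_p-\Gamma_i(t)}{|X_i-t|}.$$

**Lemma 6.** *Let $\rho>0$, $T=\mu_{n,\rho}$ and $\mathbb X=(X_1,\dots,X_n)$. For measurable $\Phi\ge0$,*
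$$
E\big[\Phi(T,\mathbb X)\,1\{T\notin\{X_1,\dots,X_n\}\}\mid\mathbb X\big]=\int\Phi(t,\mathbb X)\,\kappa_\rho\Big(\sum_{i\le n}s_i(t)\Big)\det H_n(t)\,dt .
$$
*Moreover, $\Delta_n(k,0)\le\liminf_{\rho\downarrow0}\Delta_n(k,\rho)$.*

*Proof.* Almost surely the data are not collinear, so $\sum_i|X_i-t|$ is strictly convex. Off the data points, $t\mapsto\sum_is_i(t)$ is thus injective, with derivative $-H_n(t)$. There, $T=t$ holds if and only if $\rho\zeta=\sum_is_i(t)$. A change of variables gives the formula.

As $\rho\downarrow0$ we have $\mu_{n,\rho}\to\mu_n$. If $\mu_n=X_j$, then $|\sum_{i\ne j}s_i(X_j)|\le1$. Equality has probability zero by (3), so almost surely on this event $\mu_{n,\rho}=X_j$ for small $\rho$. Hence $\Gamma_i(\mu_{n,\rho})\to\Gamma_i(\mu_n)$ almost surely in all cases. Total variation is lower semicontinuous under weak convergence. ∎

To prove $\Delta_n(2,0)\to0$, it is therefore enough to show $\Delta_n(2,\rho_n)\to0$ for every positive sequence $\rho_n\to0$. We call this *Case B*. *Case A* is $k=0$, with $\rho$ as in the theorem concerned.

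### Proof of Theorem 1

Put $S=E\Gamma_1(0)$ and $H=EH_1(0)$. Both are positive definite. If $\varphi_S$ is the $N(0,S)$ density, then $\pi(h)=\varphi_S(Hh)\det H$ is a probability density.

Fix $h\in\mathbb R^p$ and let
$$t=h/\sqrt n,\qquad \Sigma=\sum_{i\le m}s_i(t),\qquad \mathcal A=\sigma\{\Gamma_i(t):i\le m\}.$$
Let $g_n$ be the density of $\rho\zeta-\sum_{i>m}s_i(t)$. In both cases, $g_n$ converges in $L^1$ to a probability density $g$. Define
$$
L_{n,h}=n^{p/2}E\big[g_n(\Sigma)\det\{H_m(t)/n\}\mid\mathcal A\big].
$$
Since $\det H_n\ge\det H_m$, Lemma 6 gives, for every measurable set $B$,
$$
P\big\{(\Gamma_i(\mu_{n,\rho}))_{i\le m}\in B\big\}\ge\int E\big[L_{n,h}\,1\{(\Gamma_i(h/\sqrt n))_{i\le m}\in B\}\big]\,dh .
$$
Consequently
$$
\Delta_n(k,\rho)\le\int\Big[\pi(h)\,d_{TV}\big(\nu_{h/\sqrt n}^{\otimes m},\nu_0^{\otimes m}\big)+E\{\pi(h)-L_{n,h}\}_+\Big]dh .
$$
The integrand is at most $2\pi(h)$. The total variation distance in it is at most $\sqrt m\,d_H(\nu_{h/\sqrt n},\nu_0)$, which tends to zero by (II). It remains to prove, for fixed $h$, that
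$$
E\{\pi(h)-L_{n,h}\}_+\to0. \tag{4}
$$

*A conditional local limit theorem.* Given $\mathcal A$, the signs $s_i(t)$ are independent, and each takes two opposite values. Let $b_i$ be their conditional means. Symmetry of $\sigma_0$ gives $E|b_1|\le2d_{TV}(\sigma_t,\sigma_0)\to0$. By (1), (I) and dominated convergence, $\sqrt n\,Eb_1\to-Hh$. Chebyshev's inequality then shows that, in probability,
$$
n^{-1/2}\sum_{i\le m}b_i\to-Hh,\qquad n^{-1}\sum_{i\le m}\{\Gamma_i(t)-b_ib_i^T\}\to S .
$$
The summands are bounded. Hence the conditional characteristic function $\chi_n(\xi)$ of $\Sigma/\sqrt n$ tends in probability to $\exp(-\mathrm i\xi^THh-\xi^TS\xi/2)$.

We also have
$$
\big|E(e^{\mathrm i\xi^Ts_1(t)}\mid\mathcal A)\big|^2=1-(1-|b_1|^2)\sin^2\{\xi^Ts_1(t)\}.
$$
For $\xi$ in a fixed compact set, absolute continuity gives $\int\sin^2(\xi^Tu)\,\sigma_0(du)\ge2c|\xi|^2$. So for large $n$ the last display has expectation at most $1-c|\xi|^2$. It follows that $E|\chi_n(\xi)|\le e^{-c|\xi|^2/4}$ whenever $\xi/\sqrt n$ lies in that set.

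Let $\psi$ be a real Schwartz function with compactly supported Fourier transform. Fourier inversion and dominated convergence yield
$$
n^{p/2}E\{\psi(\Sigma)\mid\mathcal A\}\to\varphi_S(Hh)\int\psi\qquad\text{in }L^1. \tag{5}
$$

*Two crude bounds.* First, for large $n$ the law of $\Sigma$ is at most $Cn^{-p/2}$ times Lebesgue measure, plus a measure of mass at most $e^{-cn}$. To see this, note that the densities of $s_1(t)+s_2(t)$ converge in $L^1$. After truncation at 1, their convolution squares converge uniformly to a nonzero continuous function. The law of a sum of four signs therefore contains a fixed positive multiple of the uniform law on a fixed cube. Except with exponentially small probability, at least $cn$ blocks of four use this component, and the sum of those blocks has density at most $Cn^{-p/2}$.

Second, for $\delta>0$ the event $G=\{\det(H_m(t)/n)\ge(1-\delta)\det H\}$ fails with exponentially small probability. This follows by truncating $|X_i-t|^{-1}$ at a large constant and applying Hoeffding's inequality to each matrix entry.

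*Conclusion.* Choose $\psi$ as in (5) with $\|\psi-g\|_1<\delta$. Then
$$
g_n(\Sigma)1_G\ge\psi(\Sigma)-(\psi-g_n)_+(\Sigma)-\|\psi\|_\infty1_{G^c}.
$$
Since $(\psi-g_n)_+\le\|\psi\|_\infty$, the crude bounds show that the two subtracted terms have expectation at most $\{C\delta+o(1)\}n^{-p/2}$. By (5), the upper limit in (4) is at most $C\delta$, with $C$ independent of $\delta$. This proves (4).

For the last assertion, consider the arrays of length $n-1$ that contain a zero matrix or can be oriented to have a sum of length exactly 1. By (3), they form a null set for $\nu_0^{\otimes(n-1)}$. The median-centered array belongs to this set unless $\mu_n=X_n$, and that event has probability at most $1/n$ by exchangeability. ∎

### Proof of Theorem 2

(I) Put $\psi=\sqrt f$. Since $\operatorname{div}s(x)=(p-1)/|x|$, integration by parts gives
$$(p-1)\int\psi^2/|x|\le2\|\psi\|_2\|\nabla\psi\|_2,$$
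first for test functions and then for $\psi$ by Fatou's lemma. Thus $E|X|^{-1}<\infty$.

By symmetry $\nu_t=\nu_{-t}$, so $\nu_t$ is the law of the axis under the density $\{f(\cdot+t)+f(\cdot-t)\}/2$. In $L^2$ we have $\psi(\cdot\pm t)=\psi\pm t^T\nabla\psi+o(|t|)$. Mappings do not increase Hellinger distance, and hence
$$
d_H(\nu_t,\nu_0)\le\big\|\{\psi^2+(t^T\nabla\psi)^2\}^{1/2}-\psi\big\|_2+o(|t|).
$$
The function inside the norm is at most $\min(|t||\nabla\psi|,\,|t|^2|\nabla\psi|^2/\psi)$, and $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. By dominated convergence, the norm is $o(|t|)$.

(II) Invertible linear maps act bijectively on axes, so we may take $V=I_p$. We may also assume $a<2$. Put $q=2/a\in(1,2)$. The density of $\nu_t$ relative to $\nu_0$ is $Ef_b$, with $b=|t|/R$ and $f_b$ as in (2).

If $b\le1$, then $|x|\le d\le1$, so $f_b\le2^{p-1}$. Near $b=0$ the formula for $f_b$ is smooth and even in $b$. Therefore $|f_b-1|\le Cb^2$ for $b\le1$.

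If $b>1$, let $z$ be the sine of the angle between $u$ and $t$. Then
$$f_b\le(2b)^{p-1}(1-z^2)^{1/2}(1-b^2z^2)^{-1/2}\qquad(z<1/b).$$
Under $\nu_0$, the variable $z$ has density proportional to $z^{p-2}(1-z^2)^{-1/2}$. Thus
$$
\|f_b\|_q^q\le Cb^{q(p-1)}\int_0^{1/b}z^{p-2}(1-b^2z^2)^{-q/2}dz\le Cb^{(q-1)(p-1)} .
$$
The assumption on $a$ says exactly that $(p-1)(1-1/q)\le a$. Hence $\|f_b-1\|_q\le C\min(b^2,b^a)$ for all $b$.

Minkowski's inequality and dominated convergence give $\|Ef_b-1\|_q=o(|t|^a)$. Since $(\sqrt x-1)^2\le|x-1|^q$ for $x\ge0$, we obtain $d_H^2(\nu_t,\nu_0)=o(|t|^2)$. ∎

### A Gaussian approximation in growing dimension

For Theorem 3, normalize $\operatorname{tr}V=p$. The eigenvalues of $V$ are then bounded above and away from zero. For a unit vector $u$, put
$$\Lambda=|V^{1/2}u|^{-1},\qquad v=\Lambda u.$$
If $u$ is uniform, then $V^{1/2}v\sim\sigma_0$.

**Lemma 7.** *Let $u$ be uniform and $Y=a^Tu+b^Tv$, where $a,b\in\mathbb C^p$ and $r=(|a|+|b|)/\sqrt p\le L$. As $p\to\infty$,*
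$$
EY^2=(a+b)^T(a+b)/p+O(r^2/p), \tag{6}
$$
$$
Ee^Y=\exp\{EY^2/2+O(r^4/p)\}. \tag{7}
$$
*If $a,b$ are real, then for all nonzero $\xi\in\mathbb R^p$,*
$$
|Ee^{Y+\mathrm i\xi^Tv}|\le C_0\sqrt p/|\xi|. \tag{8}
$$
*The constants depend only on $L$ and the bound on the condition number.*

*Proof.* Write $u=Z/|Z|$ with $Z\sim N(0,I_p)$. Then $Y=\alpha A+\beta B$, where
$$
A=\frac{a^TZ}{\sqrt p},\quad B=\frac{b^TZ}{\sqrt p},\quad\alpha=\frac{\sqrt p}{|Z|},\quad\beta=\frac{\sqrt p}{|V^{1/2}Z|}.
$$
Put $Y_0=A+B$. Both $|Y|/r$ and $|Y_0|/r$ are uniformly sub-Gaussian.

In every fixed $L^q$, we have $\beta-1=O(p^{-1/2})$ and $\beta-1=-(Z^TVZ-p)/(2p)+O(1/p)$. Let $\mathcal F$ be generated by the projection of $Z$ onto the span of the real and imaginary parts of $a$ and $b$. This span has dimension at most four, so $E(Z^TVZ-p\mid\mathcal F)=O(1)$ in $L^q$. The same statements hold for $\alpha$, with $I_p$ in place of $V$. Therefore
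$$
\|Y-Y_0\|_q=O(r/\sqrt p),\qquad\|E(Y-Y_0\mid\mathcal F)\|_q=O(r/p).
$$
Expanding $Y^2$ about the $\mathcal F$-measurable variable $Y_0$ proves (6).

Let $\psi(x)=\cosh x-1-x^2/2$. For complex $x$, we have $|\psi'(x)|\le|x|^3e^{|x|}$ and $|\psi''(x)|\le|x|^2e^{|x|}$. The same expansion therefore gives $E\psi(Y)=E\psi(Y_0)+O(r^4/p)$.

Now $E\psi(Y_0)=e^{\kappa}-1-\kappa$ with $\kappa=EY_0^2/2$. By (6), replacing $\kappa$ by $EY^2/2$ costs $O(r^4/p)$. As $Y$ is symmetric, we get $Ee^Y=e^{EY^2/2}+O(r^4/p)$. The main term is bounded away from zero in modulus, so (7) follows.

For (8), put $G=V^{1/2}Z$ and $V^{-1/2}\xi=\lambda\mathbf e$ with $|\mathbf e|=1$ and $\lambda>0$. Then $\xi^Tv=\lambda\mathbf e^TG/|G|$. Its derivative in direction $\mathbf e$ is $\lambda/\omega$, where $\omega=|G|^3/\{|G|^2-(\mathbf e^TG)^2\}$. Integration by parts in this direction bounds the left side of (8) by
$$
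\lambda^{-1}E\big[e^Y\big(|\partial_{\mathbf e}\omega|+\omega|\partial_{\mathbf e}Y|+\omega|\mathbf e^TV^{-1}G|\big)\big].
$$
Here $|\partial_{\mathbf e}\omega|\le3\omega/|G|$, $|\partial_{\mathbf e}Y|\le C\sqrt p/|G|$ and $\|\omega\|_4=O(\sqrt p)$. Hölder's inequality completes the proof. ∎

Define $W=Evv^T$ and $D=E(u-v)(u-v)^T$. The matrix $Euv^T$ is symmetric, so (6) gives, in operator norm,
$$
W=I_p/p+O(p^{-2}),\qquad D=O(p^{-2}),\qquad Euv^T=I_p/p+O(p^{-2}). \tag{9}
$$
Taking traces, $E\Lambda=1+O(1/p)$ and $E(\Lambda-1)^2=O(1/p)$.

### Proof of Theorem 3

Put $\bar\rho=\rho$ in Case A and $\bar\rho=1$ in Case B. Steps 1–5 assume $\limsup\lambda_n(\bar\rho)<1$, which implies $p=o(n)$. They show that the density of the axes, restricted to an event of high probability, has second moment at most $1+o(1)$. Step 6 proves the converse.

*Step 1: an event of high probability.* Scale the data so that $R_i=1/w_i$. Write
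$$
T=\mu_{n,\rho},\qquad\tau=V^{-1/2}T,\qquad u_i=s(U_i-w_i\tau),\qquad x_i=w_i\tau^Tu_i .
$$
Then $s_i(T)=V^{1/2}v_i$, where $v_i=v(u_i)$.

For fixed $M$, uniformly over $|t|\le M/\sqrt n$, we have $\max_i|t|/|X_i|=O_P(p^{-1/2})$. Hence $H_n(t)=H_n(0)+o_P(n)$ in operator norm. The Frobenius norm of $\sum_i\Gamma_i(0)/|X_i|$ is $O_P(n/\sqrt p+\sqrt n)$. So, with probability tending to one, $H_n(t)\succeq cnI_p$ on this ball, where $c$ does not depend on $M$. The gradient of the objective at zero is $O_P(\sqrt n)$. Convexity now gives $|\tau|=O_P(n^{-1/2})$.

By (1), $|u_i-U_i|\le2w_i|\tau|$, and therefore $|\sum_{i\le m}w_iu_i|=O_P(\sqrt n)$.

For a standard Gaussian $n\times p$ matrix $Z$ and fixed weights, Chevet's inequality (Vershynin, 2018, Section 8.7) states that
$$E\|\operatorname{diag}(w)Z\|_{\rm op}\le C\Big\{\Big(\sum_i w_i^2\Big)^{1/2}+\sqrt p\max_i w_i\Big\}.$$
Averaging over the row lengths of $Z$ with Jensen's inequality shows that the matrix with rows $w_iU_i^T$ has norm $O_P(\sqrt{n/p})$. Thus
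$$
\Big(\sum_{i\le n}x_i^2\Big)^{1/2}\le|\tau|\,O_P(\sqrt{n/p})+2|\tau|^2\Big(\sum_{i\le n}w_i^4\Big)^{1/2}=O_P(p^{-1/2}).
$$
By exchangeability, $x_i^2=O_P(1/(np))$ for $i=n-1,n$.

Symmetry gives $|\sum_iX_i/|X_i|^3|=O_P(\sqrt n)$. By Taylor expansion and $\operatorname{Var}\Lambda=O(1/p)$,
$$
\sum_{i\le n}|X_i-T|^{-1}=\sum_{i\le n}|X_i|^{-1}+O_P(1)=E\Lambda\sum_{i\le m}w_i+O_P(\sqrt{n/p}).
$$

Rescale once more, by a function of the radii that tends to one in probability, so that $\sum_{i\le m}w_i=m$. This does not change the signs. Given $\varepsilon>0$, there is then an $M$ such that, for large $n$, the following event $\mathcal G$ has probability at least $1-\varepsilon$:
$$
\sum_{i\le n}w_i^4\le Mn,\qquad\max_i w_i\le M\sqrt{n/p},\qquad|\tau|\le\frac M{\sqrt n},\qquad\sum_{i\le n}x_i^2\le\frac Mp,
$$
$$
\Big|\sum_{i\le m}w_iu_i\Big|\le M\sqrt n,\qquad\sum_{i\le n}|X_i-T|^{-1}\le mE\Lambda+M\sqrt{n/p}.
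$$
In Case B we also include the conditions $w_i\le M$ and $x_i^2\le M/(np)$ for $i>m$, and $|s_{n-1}(T)+s_n(T)|\ge1$. The last of these holds with probability tending to one, because the two signs are asymptotically orthogonal.

Now condition on radii that satisfy these restrictions. Constants may depend on $M$, but all bounds are uniform in the radii. From here on, sums and products run over $i\le m$.

*Step 2: a density bound.* Let $\ell$ be the subprobability density of $(u_1,\dots,u_m)$ on $\mathcal G$, relative to independent uniform unit vectors. On $\mathcal G$ the point $T$ is not an observation, so Lemma 6 applies.

Fix $\tau$ and put $b_i=w_i|\tau|=o(1)$. In (2) we have
$$d-x=(1-b^2)^{1/2}\exp\{-\operatorname{arsinh}(x/\sqrt{1-b^2})\}.$$
The logarithm of the density of $u_i$ is therefore
$$
-(p-1)x_i-\tfrac12(p-2)b_i^2+O(pb_i^4+pb_i^2|x_i|+x_i^2).
$$
On $\mathcal G$, the Cauchy–Schwarz inequality shows that the remainders add up to $O(p/n+\sqrt{p/n}+1/p)=o(1)$. In Case B, the densities of the two omitted vectors are $1+o(1)$ on $\mathcal G$.

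The matrix $H_n(T)$ equals $\sum_{i\le n}|X_i-T|^{-1}$ times $I_p-Q$, where $Q\succeq0$ has trace one. Thus $\det H_n(T)\le\{1+o(1)\}e^{-1}(mE\Lambda)^p$ on $\mathcal G$.

In Case A, let $g$ be the density of $V^{-1/2}\rho\zeta$. In Case B, let it be the density of $V^{-1/2}(\rho\zeta-s-s')$ restricted to $|s+s'|\ge1$, where $s,s'\sim\sigma_0$ and $\zeta$ are independent. The density of $\sigma_0$ relative to the uniform law is at most $C^p$. Using (3) and the sub-Gaussian bound for uniform unit vectors, we find in both cases
$$
g\le(C\sqrt p/\bar\rho)^p,\qquad g(y)=0\ \text{ for }|y|>C\bar\rho,\qquad\int e^{a^Ty}g(y)\,dy\le e^{C\bar\rho^2|a|^2/p}. \tag{10}
$$

Apply Lemma 6, integrate out the omitted vectors, and substitute $\theta=-(p-1)\tau$. Note that $e^{-1}(p-1)^{-p}\sim p^{-p}$ and $(p-2)/(p-1)^2=1/p+O(p^{-3})$. With $y=\sum v_i$, we obtain
$$
\ell\le\{1+o(1)\}\Big(\frac{mE\Lambda}p\Big)^pg(y)\int_{|\theta|\le Mp/\sqrt n}\exp\Big\{\theta^T\sum w_iu_i-\frac{|\theta|^2}{2p}\sum w_i^2\Big\}d\theta. \tag{11}
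$$
The density $\ell$ vanishes unless $|\sum w_iu_i|\le M\sqrt n$, and then the integrand is at most $C^p$. The domain of integration has volume at most $(C\sqrt{p/n})^p$. Hence
$$
\|\ell\|_\infty\le(C\sqrt n/\bar\rho)^p=2^{n\lambda_n(\bar\rho)+o(n)}. \tag{12}
$$

*Step 3: a mixture of exponential tilts.* For $\theta$ as in (11) and $y$ in the support of $g$, put
$$
z=\frac{py}m,\qquad\vartheta=\theta-z,\qquad Y_i(u)=w_i\theta^Tu-\vartheta^Tv,\qquad\ell_i=\frac{e^{Y_i}}{Ee^{Y_i}} .
$$
Here $|z|=o(p/\sqrt n)$. Lemma 7 applies to $Y_i$ with $r\le r_i:=C(1+w_i)\sqrt{p/n}$. The numbers $r_i$ are bounded, and $\sum r_i^4/p=O(p/n)$.

Write $Y_i=(w_i-1)\theta^Tu+z^Tu+\vartheta^T(u-v)$. Since $\sum(w_i-1)=0$, equations (7) and (9) give
$$
2\sum\log Ee^{Y_i}=\frac{|\theta|^2}p\Big(\sum w_i^2-m\Big)+\frac{m|z|^2}p+m\vartheta^TD\vartheta+o(1).
$$
When $y=\sum v_i$, we have $\theta^T\sum w_iu_i=\sum Y_i(u_i)+m\vartheta^Tz/p$. The exponent in (11) therefore equals
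$$
\sum\log\ell_i(u_i)-\frac m{2p}\vartheta^T(I_p-pD)\vartheta+o(1).
$$

Let $\Pi_0$ be the law $N\{0,(p/m)(I_p-pD)^{-1}\}$ restricted to $|\vartheta|\le2Mp/\sqrt n$. The last two displays hold on this set as well. Then (11) implies
$$
\ell\le\{1+o(1)\}\,N\,g(y)\int\prod\ell_i(u_i)\,\Pi_0(d\vartheta),\qquad N=\frac{(2\pi m/p)^{p/2}(E\Lambda)^p}{\det(I_p-pD)^{1/2}}. \tag{13}
$$
The constant $N$ can be simplified. By (9),
$$
\begin{aligned}
2p\log E\Lambda-\log\det(I_p-pD)&=2p(E\Lambda-1)+pE(\Lambda-1)^2+o(1)\\
&=p(E\Lambda^2-1)+o(1)=\log\det(pW)+o(1).
\end{aligned}
$$
Thus
$$
N^2\sim(2\pi m)^p\det W. \tag{14}
$$

*Step 4: a local bound under the tilts.* Take two parameter pairs $(\vartheta,y)$ and $(\vartheta',y')$, and let $\eta\in\{-1,1\}^m$. In this step, let the $u_i$ be independent with densities proportional to $\exp(Y_i+\eta_iY_i')$. Fix $\delta>0$. We claim that any sum of $j\ge\delta m/2$ of the $v_i$ has a continuous density bounded by
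$$
\{1+o(1)\}(2\pi j)^{-p/2}(\det W)^{-1/2}, \tag{15}
$$
uniformly in all these choices.

Let $\phi_i$ be the characteristic function of $v_i$. The normalizing constant of the tilt is at least one, so (8) gives $|\phi_i(\xi)|\le C_0\sqrt p/|\xi|$. A product of $j$ of the $|\phi_i|$ thus has integral at most $C^p2^{-j}$ over $|\xi|>2C_0\sqrt p$. This is negligible compared with
$$
\int e^{-j\xi^TW\xi/2}d\xi\ge(p/n)^{p/2}=e^{-o(n)}.
$$

For $|\xi|\le2C_0\sqrt p$, equation (7) bounds the product by
$$
\exp\{-j\xi^TW\xi/2+Cj|\xi|^4/p^3+o(1)\}.
$$
If $\xi\sim N\{0,(jW)^{-1}\}$, then $|\xi|^2\le2p\chi_p^2/j$ for a chi-square variable $\chi_p^2$. Hence $j|\xi|^4/p^3=O_P(p/j)=o_P(1)$. On the region considered, this quantity is also at most $C\chi_p^2/p$, which gives uniform integrability of its exponential. Fourier inversion proves (15).

Put $\bar\eta=m^{-1}\sum\eta_i$ and suppose $|\bar\eta|\le1-\delta$. Apply (15) to the independent blocks $\{\eta_i=1\}$ and $\{\eta_i=-1\}$, and pass to the sum and difference of the two block sums. By (14), the joint density $q$ of $(\sum v_i,\sum\eta_iv_i)$ satisfies
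$$
\|q\|_\infty\le\{1+o(1)\}N^{-2}(1-\bar\eta^2)^{-p/2}. \tag{16}
$$

*Step 5: the second moment.* Forgetting the orientations replaces $\ell$ by
$$\bar\ell(u)=E_\eta\,\ell(\eta u),\qquad \eta u=(\eta_1u_1,\dots,\eta_mu_m),$$
where $\eta$ is uniform on $\{-1,1\}^m$. For independent uniform $u_i$, we have $E\bar\ell^2=E_\eta E\{\ell(u)\ell(\eta u)\}$.

The inner expectation is at most $\|\ell\|_\infty$. Also $P(|\bar\eta|>1-\delta)\le2\cdot2^{-m\{1-h(\delta/2)\}}$, where $h$ is the binary entropy. By (12) and $\limsup\lambda_n(\bar\rho)<1$, we can fix $\delta$ so small that these $\eta$ contribute $o(1)$.

For the remaining $\eta$, put $c_i=EY_iY_i'$. By (7),
$$
\prod E\{\ell_i(u_i)\ell_i'(\eta_iu_i)\}=\exp\Big\{\sum\eta_ic_i+o(1)\Big\}.
$$
Insert (13) twice and disintegrate with respect to $(\sum v_i,\sum\eta_iv_i)=(y,y')$. For fixed $\theta,\theta'$, the parameters $y,y'$ enter the tilt only through an exponential function of these two sums. The continuous density $q$ may therefore be evaluated at the same values $(y,y')$. With $\Pi(d\vartheta,dy)=\Pi_0(d\vartheta)g(y)\,dy$, inequality (16) gives
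$$
E\{\ell(u)\ell(\eta u)\}\le\{1+o(1)\}\,e^{Cp\bar\eta^2}\iint\exp\Big(\sum\eta_ic_i\Big)\,d\Pi\,d\Pi' .
$$
By the Cauchy–Schwarz inequality, the average of the right side over $\eta$ is at most
$$
\{1+o(1)\}\big(E_\eta e^{2Cp\bar\eta^2}\big)^{1/2}\Big\{\iint\exp\Big(2\sum c_i^2\Big)d\Pi\,d\Pi'\Big\}^{1/2}. \tag{17}
$$
The first expectation is at most $(1-4Cp/m)^{-1/2}=1+o(1)$.

For the double integral, polarization of (6) gives
$$
c_i=p^{-1}\{(w_i-1)\vartheta+w_iz\}^T\{(w_i-1)\vartheta'+w_iz'\}+O\{(1+w_i)^2/n\}.
$$
Consequently
$$
\sum c_i^2\le\frac{Cn}{p^2}\sum_{a\in\{\vartheta,z\}}\ \sum_{a'\in\{\vartheta',z'\}}(a^Ta')^2+O(1/n).
$$
By (10) and the definition of $\Pi_0$, each $a\in\{\vartheta,z\}$ satisfies $\int e^{b^Ta}d\Pi\le e^{Cp|b|^2/n}$ for all $b\in\mathbb R^p$. Since $|a'|\le Cp/\sqrt n$, it follows for every fixed $C'$ that
$$
\int\exp\{C'np^{-2}(a^Ta')^2\}\,d\Pi\le\{1-O(p/n)\}^{-1/2}.
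$$
Hölder's inequality now bounds (17) by $1+o(1)$. Thus $E\bar\ell^2\le1+o(1)$.

Let $\tilde\ell$ be the average of $\bar\ell$ over the radii, with $\bar\ell=0$ for excluded radii. Then $E\tilde\ell\ge1-\varepsilon$, and $E\tilde\ell^2\le1+o(1)$ by Jensen's inequality. The axis of $u_i$ and $\Gamma_i(T)$ are related by a bijection that carries the uniform law to $\nu_0$. Therefore
$$
\Delta_n(k,\rho)\le E(1-\tilde\ell)_+\le\{2\varepsilon+o(1)\}^{1/2}.
$$
As $\varepsilon$ was arbitrary, both statements with limit 0 follow.

*Step 6: the converse.* Suppose $\liminf\lambda_n(\bar\rho)>1$, and for $k=2$ take the exact median. The observed array of $m$ axes either contains a zero matrix or can be oriented to have a sum of length at most $2\bar\rho$. Under $\nu_0^{\otimes m}$, this event has probability at most $2^mP(|\Sigma|\le2\bar\rho)$, where $\Sigma$ is a sum of $m$ independent signs with law $\sigma_0$.

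By (7) and (8), the characteristic function of $\sigma_0$ is bounded in modulus by $(1+c|\xi|^2/p)^{-1/2}$. Put $d=\min(p,m)$. Writing a Gaussian kernel as a characteristic function, we get
$$
P(|\Sigma|\le2\bar\rho)\le e^{2d}E\exp\Big(-\frac{d|\Sigma|^2}{2\bar\rho^2}\Big)\le e^{2d}E\exp\Big(-\frac{cd\,\chi_p^2\chi_m^2}{2p\bar\rho^2}\Big),
$$
with independent chi-square variables. Recall that $E(\chi_j^2/j)^{-a}\le C^a$ for $0\le a\le j/4$.

If $p\le m/2$, integrating over $\chi_p^2$ first gives the bound
$$(C\bar\rho/\sqrt n)^p=2^{-n\lambda_n(\bar\rho)\{1-o(1)\}}.$$
If $p>m/2$, integrate over $\chi_m^2$ first and use $(1+x)^{-m/2}\le x^{-m/8}$. This gives the bound $(C\bar\rho^2/n)^{m/8}$. In either case, the bound multiplied by $2^m$ tends to zero. ∎

### Proof of Corollary 4

Choose a maximal coupling of the first $n-2$ axes, and add two independent axes to the starred sample. With probability tending to one, $\hat\Gamma_i=\Gamma_i^*$ for all $i\le n-2$. On this event, $n\{S_n(\mu_n)-S_n^*\}$ is a difference of two positive semidefinite matrices of norm at most 2. This proves (I).

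For either array, let $\lambda$ be the largest eigenvalue of the full sum, and let $\mathbf e$ be a corresponding unit eigenvector chosen as a function of that sum. Deleting the last two terms lowers $\lambda$ by at most $\mathbf e^T(\Gamma_{n-1}+\Gamma_n)\mathbf e$. By exchangeability, this quantity has conditional mean $2\lambda/n$ given the sum. This proves (II).

For either array, a maximizing pair chosen at random avoids the last two indices with probability at least $1-4/n$. This proves (III).

The terms in (IV) that involve $n-1$ or $n$ can be split into five sums, each using at most $n/2+1$ indices. For independent axes, each sum has variance at most $n$. By exchangeability and $\Delta_n(2,0)\to0$, each is also $O_P(\sqrt n)$ for the estimated axes. This proves (IV). ∎

### Proof of Proposition 5

The first assertion follows from Theorems 1 and 2. For the second, choose $\beta$ and an integer $J$ with
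$$
\frac1{p-1}<\beta<\frac1{2\gamma}-\frac12,\qquad J<(J-1)(p-1)\beta .
$$
By (1),
$$\Big|\sum_{i\le n}s_i(0)\Big|\le1+2|\mu_n|\sum_{i\le n}|X_i|^{-1}.$$
Since $E|X|^{-1}<\infty$, the central limit theorem and the law of large numbers give $1/|\mu_n|=O_P(\sqrt n)$.

The $J$ observations closest to zero among the first $n-k$ have norms $O_P(n^{-1/(2\gamma)})$. By (1), their signs at $\mu_n$ lie within $O_P(n^{1/2-1/(2\gamma)})=o_P(n^{-\beta})$ of $-s(\mu_n)$. So, with probability tending to one, there are $J$ estimated axes whose pairwise angles are at most $n^{-\beta}$. For independent uniform axes, this event has probability $O(n^{J-(J-1)(p-1)\beta})=o(1)$. ∎
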